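# A Short Proof of a Convergence Result for a Penalty Function Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the minimization of a continuous function on a compact set, subject to the vanishing of a continuous nonnegative function, and suppose that the exact penalty threshold is finite. Burachik and Kaya showed that three properties are then equivalent: the dual function is differentiable at the threshold; the threshold is an exact penalty parameter; and the penalty minimizers accumulate only at solutions as the parameter increases to the threshold. We give a short, self-contained proof under the same hypotheses. The left difference quotient of the dual function is the value of a second penalty problem, in which the constraint function is the objective. The three implications are read off from this identity, without convex analysis, duality theorems or envelope theorems.

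**Key words:** Penalty function method, least exact penalty parameter, dual function, nonsmooth optimization, nonconvex optimization.

**Mathematical Subject Classification:** 49M30; 90C26; 90C30.

## 1 Introduction

Penalty methods remove a constraint by charging a price $d$ for each unit of its violation. The price is called *exact* if the penalized problem and the original one have the same solutions. A general theory of exactness is given in [5], and the smallest penalty for the sharp Lagrangian is described geometrically in [8]. Large prices cause ill-conditioning, so it matters whether a solution can be recovered while $d$ stays below the threshold $\overline d_{\min}$ beyond which all prices are exact.

Burachik and Kaya [3, Theorem 4] settled this question for continuous data on a compact set, with $\overline d_{\min}$ finite. Recovery is possible precisely when $\overline d_{\min}$ is itself exact, and precisely when the dual function is differentiable there. Related characterizations for augmented Lagrangians appear in [2].

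The proof in [3] first develops the structure of the dual solution set. It then uses Danskin's theorem [4], the closedness and monotonicity of the subdifferential, a stability theorem for parametric minimization, and an argument by contradiction with two cases. One can shorten it by relying more heavily on the derivative formula of Danskin, or on the envelope theorems of Milgrom and Segal [7]. That route, however, moves much of the work into the cited result, and the convergence statement still needs its own argument.

Our aim is a proof that needs none of these results. We write the left difference quotient of the dual function as a maximum, in formula (4) below. Each implication then takes two or three lines. The theorem only asks whether the left derivative vanishes, so we never need to compute that derivative. The only facts used from analysis are that continuous functions attain their minima on nonempty compact sets, and that sequences in such sets have accumulation points.

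The theorem belongs to [3], and the ingredients of our proof are classical. Subtracting the optimal value and dividing by the perturbation parameter is the rescaling used in viscosity selection by Attouch [1]. The estimates we draw from (4) are those of the exterior penalty method [6], and they also underlie the envelope arguments in [4, 7]. Our contribution is to arrange them into a direct proof of the whole equivalence. Our claim of greater simplicity refers to the two routes described above; we have not examined the proofs in [2].

Section 2 fixes the setting. Section 3 contains the complete proof, followed by a by-product on the case of an inexact threshold. Section 4 concludes.

## 2 Preliminaries

Throughout, $X\subset\mathbb R^n$ is nonempty and compact, and $f_0:X\to\mathbb R$ and $f^+:X\to[0,\infty)$ are continuous. We study the problem

$$(P)\qquad \min\{f_0(x)\ :\ x\in X,\ f^+(x)=0\},$$

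with optimal value $\overline M$ and solution set $S(P)$. For $d\in\mathbb R$, the penalty function, the dual function and the set of penalty minimizers are

$$L(x,d):=f_0(x)+d\,f^+(x),\qquad H(d):=\min_{x\in X}L(x,d),\qquad X(d):=\operatorname*{Argmin}_{x\in X}L(x,d).$$

Each $X(d)$ is nonempty and compact. We call $d$ an *exact penalty parameter* if $X(d)=S(P)$. As in [3], the threshold is

$$\overline d_{\min}:=\inf\{d\in\mathbb R\ :\ X(d+\eta)=S(P)\ \text{ for all }\eta>0\}. \tag{1}$$

It may be negative. The notation $d_k\uparrow\overline d_{\min}$ means that $d_k<\overline d_{\min}$ for all $k$ and that $d_k$ increases to $\overline d_{\min}$.

A finite threshold may or may not be exact.

**Example 1** Take $X=[0,1]$ and $f^+(x)=x$, so that $S(P)=\{0\}$. For both objectives below, $\overline d_{\min}=0$.

(i) If $f_0(x)=x^2$, then $X(0)=S(P)$. For $-2\le d<0$ we have $X(d)=\{-d/2\}$ and $H(d)=-d^2/4$.

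(ii) If $f_0(x)=x^2(1-x)^2$, then $X(0)=\{0,1\}$. For $d<0$ we have $X(d)=\{1\}$ and $H(d)=d$.

## 3 Exactness at the Threshold

Suppose that $\overline d_{\min}$ is finite. For $x\in X$ and $t>0$, put

$$g(x):=L(x,\overline d_{\min})-\overline M,\qquad q(t):=\frac{H(\overline d_{\min})-H(\overline d_{\min}-t)}{t}.$$

**Lemma 1** *If $\overline d_{\min}$ is finite, then $\overline M$ is finite, $g\ge0$ on $X$, and*

$$X(\overline d_{\min})=\{x\in X: g(x)=0\},\qquad S(P)=\{x\in X: g(x)=f^+(x)=0\}\neq\emptyset. \tag{2}$$

*The one-sided derivatives of $H$ at $\overline d_{\min}$ exist and are*

$$H'_+(\overline d_{\min})=0,\qquad H'_-(\overline d_{\min})=\inf_{t>0}q(t). \tag{3}$$

*For each $t>0$,*

$$q(t)=\max_{x\in X}\Big[f^+(x)-\frac{g(x)}{t}\Big]\ \ge\ 0, \tag{4}$$

*and the set of maximizers is $X(\overline d_{\min}-t)$.*

**Proof.** Let $d>\overline d_{\min}$. By (1), $X(d)=S(P)$. Hence $S(P)\ne\emptyset$, $\overline M$ is finite, and $H(d)=\overline M$. Letting $d\downarrow\overline d_{\min}$ in $L(x,d)\ge\overline M$ gives $g\ge0$. At feasible points $g=f_0-\overline M$, which gives the second formula in (2). Thus $\min_X g=0$, which gives the first formula in (2) and $H(\overline d_{\min})=\overline M$.

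To obtain (4) and its maximizers, minimize over $x\in X$ in

$$L(x,\overline d_{\min}-t)=\overline M-t\Big[f^+(x)-\frac{g(x)}{t}\Big].$$

The maximum is nonnegative because the bracket vanishes on $S(P)$. Finally, $H$ is constant on $[\overline d_{\min},\infty)$, and $q$ is nondecreasing by (4) since $g\geq0$. This proves (3). $\square$

Formula (4) is itself a penalty problem, with parameter $1/t$, for *maximizing* $f^+$ subject to $g=0$. The main result now follows.

**Theorem 1** (Burachik and Kaya [3, Theorem 4]) *In the setting of Section 2, let $\overline d_{\min}$ be finite. Then the three conditions below are equivalent.*

*(a) The derivative $H'(\overline d_{\min})$ exists.*

*(b) The threshold is exact: $X(\overline d_{\min})=S(P)$.*

*(c) Whenever $d_k\uparrow\overline d_{\min}$ and $x_k\in X(d_k)$ for all $k$, all accumulation points of $\{x_k\}$ lie in $S(P)$.*

*When they hold, $H'(\overline d_{\min})=0$.*

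**Proof.** By (3), condition (a) means that $\inf q=0$, and the derivative is then zero. For sequences as in (c), put $t_k:=\overline d_{\min}-d_k>0$. Since $x_k$ attains the maximum in (4) for $t=t_k$,

$$0\ \le\ q(t_k)\ =\ f^+(x_k)-\frac{g(x_k)}{t_k}\ \le\ f^+(x_k). \tag{5}$$

(a) $\Rightarrow$ (b). If $g(x)=0$, then (4) gives $f^+(x)\le\inf q=0$. So the two sets in (2) coincide.

(b) $\Rightarrow$ (c). By (5), $0\le g(x_k)\le t_k\max_X f^+\to0$. So $g$ vanishes at each accumulation point of $\{x_k\}$, and such a point lies in $X(\overline d_{\min})=S(P)$.

(c) $\Rightarrow$ (a). Choose any sequences as in (c). By compactness $\{x_k\}$ has an accumulation point, and by (c) the function $f^+$ vanishes there. So (5) gives $0\le\inf q\le\inf_k f^+(x_k)=0$. $\square$

**Remark 1** The last step uses only one feasible accumulation point of one sequence. In the other direction, $g(x_k)\le t_kf^+(x_k)$ is just the inequality $L(x_k,d_k)\le\overline M$, which holds whatever the sign of $t_k$. Hence (b) gives the conclusion of (c) for every sequence $d_k\to\overline d_{\min}$, monotone or not.

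The same estimates describe what happens at an inexact threshold. They also recover Danskin's formula for $H'_-(\overline d_{\min})$, as a consequence of the argument rather than an input to it.

**Corollary 1** *Under the hypotheses of Theorem 1, let $m:=\max\{f^+(x):x\in X(\overline d_{\min})\}$. If $d_k\uparrow\overline d_{\min}$ and $x_k\in X(d_k)$, then*

$$\lim_{k\to\infty}f^+(x_k)=m=H'_-(\overline d_{\min}).$$

*In particular, if $\overline d_{\min}$ is not exact, then no accumulation point of $\{x_k\}$ is feasible.*

**Proof.** By (2), (4) and (5),

$$m\le\inf q\le f^+(x_k)\qquad\text{for all }k.$$

The proof of (b) $\Rightarrow$ (c) shows, without using (b), that every accumulation point of $\{x_k\}$ lies in $X(\overline d_{\min})$. Compactness then gives $\limsup_k f^+(x_k)\le m$, and the stated equalities follow from (3). If $\overline d_{\min}$ is not exact, then $m>0$ by (2), and $f^+$ equals $m$ at every accumulation point. $\square$

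In Example 1(i), $q(t)=t/4$ for $0<t\le2$, and $m=0$. In Example 1(ii), $q\equiv1$ and $m=1$.

## 4 Conclusion

For continuous data on a compact set and a finite threshold, the equivalence of Burachik and Kaya follows from the single identity (4). Evaluating its bracket at a zero of $g$ shows that differentiability implies exactness. The nonnegativity of its maximum shows that exactness implies convergence. Dropping the term $g/t$ shows that convergence implies differentiability.
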